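# Mixed Membership Graph Clustering from Queried Blocks That Share No Interaction Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies mixed membership learning from a few queried blocks of an adjacency matrix. Existing guarantees require the blocks to share one cluster–cluster interaction matrix, although different blocks often come from different annotators or surveys. We ask which query patterns still work when *every block has its own unknown interaction matrix*. It turns out that the symmetry of these matrices is enough to stitch the blocks together. For $K\ge3$ clusters and generic interaction matrices, we give a necessary and sufficient combinatorial condition for identifying the membership range space. The condition does not depend on $K$. With $L$ node groups, the minimum number of blocks is $2L-2$, and a linear-algebraic algorithm attains it. With degree correction, the threshold on the strength of the query graph moves from $2$ to $2+2/K$. We also prove error bounds for binary observations.

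## 1. Introduction

Graph clustering often has to work with a small part of the graph, because edges are costly to acquire. Ibrahim and Fu [1] proposed a systematic way to do so under the mixed membership model [2]. They split the nodes into groups, query selected group-by-group blocks, and stitch the singular subspaces of these blocks into the range space of the membership matrix. Anchor nodes, which may lie in any groups, then give the memberships.

Their stitching step stacks two blocks and takes a rank-$K$ SVD. This is valid because both blocks have the same interaction matrix. If the matrices differ, the stack still has rank $K$, but its column space is in general the wrong one. Yet the blocks are meant to be dispatched separately, and the crowdsourced data in [1] came from 642 annotators.

We therefore ask: **which query patterns identify the memberships if no two blocks share an interaction matrix?** One might expect that none do, since an arbitrary unknown matrix between two factors absorbs every change of basis on either side. But the interaction matrices of an undirected graph are symmetric, and this leaves a usable constraint.

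**Contributions.**

- **Exact query principle.** We characterize the patterns that generically identify the range space. The characterization is global and includes the boundary case, where equations and unknowns are equal in number.
- **Degree correction.** Without the sum-to-one constraint, we show that the threshold is a query graph strength of $2+2/K$.
- **Algorithm and accuracy.** Some patterns of minimum size can be stitched by small linear systems. For a fixed pattern and binary data, the range space error has the same order in group size and density as in [1].

**Notation.** We write $[L]=\{1,\dots,L\}$ and $\operatorname{skew}(C)=C-C^\top$. The all-ones vector is $\mathbf 1$, the spectral norm is $\|\cdot\|$, and the $K$th singular value is $\sigma_K$. A property is *generic* if it holds outside the zero set of a nonzero polynomial.

## 2. Problem Statement

There are $N$ nodes, $K\ge2$ clusters and $L\ge2$ disjoint groups. The rows of $X\in\mathbb R^{N\times K}$ are the membership vectors, so $X\ge0$ and $X\mathbf 1=\mathbf 1$. (In [1], $X=M^\top$.) The submatrix $X_\ell$ of group $\ell$ is assumed to have rank $K$. No distribution is assumed for $X$.

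A query pattern is a connected loopless multigraph $H=([L],E)$. Each edge $e=(\ell,m)$ yields a block $A_e$. All entries are independent Bernoulli variables, with means

$$P_e=X_\ell B_eX_m^\top. \tag{1}$$

Each $B_e$ is unknown, symmetric and nonsingular, and we write $B=(B_e)_{e\in E}$. Parallel edges represent one block queried from several sources.

An *explanation* is a pair $(X',B')$ with $K$ clusters that gives the same $P_e$'s, with $X'\mathbf 1=\mathbf 1$ and all $B'_e$ symmetric. The range space is *identifiable* if every explanation has $\operatorname{range}(X')=\operatorname{range}(X)$. If moreover each cluster has an anchor node (a row of $X$ equal to its coordinate vector), the successive projection algorithm (SPA) [18] recovers $X$ from the range space, up to a column permutation.

### 2.1 Motivating Examples

**Example 1: Crowdclustering.** Each block goes to a different annotator, and each annotator confuses the clusters in a different way. The label of a pair does not depend on its order, so $B_e$ is symmetric.

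**Example 2: Field surveys.** The groups are regions. The interaction of two clusters depends on the distance between the regions or on the date of the survey. Here the designer cannot force two blocks to share a matrix.

### 2.2 Prior Work

The closest result is Theorem 1 of [1], a sufficient condition for a shared interaction matrix. Other stitching methods [4, 5, 6], including the recent global synchronization method [7], treat the blocks as submatrices of one low-rank matrix. They do not cover (1).

Annotator-specific bilinear forms were introduced for crowdclustering by Gomes et al. [3], who fit them by Bayesian inference. Multilayer models [8, 9] also give each source its own interaction matrix. There every source observes all the nodes, so one full-rank layer already reveals the common subspace. We are not aware of an identifiability result for sources that each observe a single off-diagonal block.

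## 3. Proposed Approach

Each $P_e$ has rank $K$. Hence every explanation has $X'_\ell=X_\ell G_\ell$, where $G_\ell$ is invertible and $G_\ell\mathbf 1=\mathbf 1$. Such matrices give an explanation exactly when

$$G_\ell^{-1}B_eG_m^{-\top}\ \text{ is symmetric for every } e=(\ell,m)\in E. \tag{2}$$

The range space is unchanged exactly when all $G_\ell$ are equal. A common right factor lets us normalize $G_1=I$. We call such a tuple $G$ a *solution*, and call it *trivial* if all $G_\ell=I$.

Solutions correspond one-to-one to the possible range spaces, so identifiability does not depend on $X$. A diagonal block imposes no condition in (2), which is why $H$ has no loops.

### 3.1 Systematic Edge Query

> **Heterogeneous Query Principle (HQP).** For every partition of the groups into $p\ge2$ classes, at least one of the following holds:
> - at least $2p-1$ queried blocks join different classes;
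> - some two classes are joined by two or more queried blocks.

The *strength* of $H$, which is computable in polynomial time [10], is

$$\operatorname{str}(H)=\min_{\text{partitions into }p\ge2\text{ classes}}\frac{\#\{\text{edges joining different classes}\}}{p-1}.$$

By the theorem of Nash-Williams and Tutte [11], $\operatorname{str}(H)\ge2$ if and only if $H$ has two edge-disjoint spanning trees.

**Remark 1.** Strength greater than $2$ implies the HQP, and the HQP implies strength at least $2$. For the latter, take a partition with fewer than $2(p-1)$ crossing edges. Merging two doubly joined classes preserves this inequality, and repeated merging ends in a partition that violates the HQP. In particular, the HQP needs at least $2L-2$ blocks.

### 3.2 Connections to Rigidity Theory

Condition (2) resembles a body–bar framework, with the groups as bodies. Tay [12] characterized generic rigidity of such frameworks by tree packing. Connelly, Jordán and Whiteley [13] characterized their global rigidity. Viewing graphs in computer vision lead to a related problem with skew-symmetry constraints [15].

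These results do not apply to (2), where one block imposes $\binom K2$ coupled equations. We do borrow two tools from this area: specializing parameters along spanning trees (see [14]) and Laman's theorem [16].

### 3.3 Algorithm Design

#### 3.3.1 Main Idea: A Toy Example

Take two groups and query their block from two annotators. With $T=G_2G_1^{-1}$, condition (2) says that $TB_1$ and $TB_2$ are symmetric. Applied to $S=T-I$, the next lemma gives $G_1=G_2$.

**Lemma 1.** *For generic symmetric $B_1,B_2$, if $SB_1$ and $SB_2$ are symmetric and $S\mathbf 1=0$, then $S=0$.*

*Proof.* Since $SB_i=B_iS^\top$, the matrix $S$ commutes with $W=B_1B_2^{-1}$. Hence $SW^j\mathbf 1=0$ for all $j$. The vectors $\mathbf 1,W\mathbf 1,\dots,W^{K-1}\mathbf 1$ are independent when $B_2=I$ and $B_1$ is diagonal with distinct entries. They are therefore independent generically. ∎

Call $H$ a *two-link pattern* if it consists of two blocks from each group $\ell\ge2$ to earlier groups. It has $2L-2$ blocks. It satisfies the HQP, because the first group outside the class of group 1 is doubly joined to that class.

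#### 3.3.2 Proposed Algorithm

For the algorithm, let every group have $n$ nodes and suppose $\sigma_K(X_\ell)\ge\mu\sqrt n$ for some $\mu>0$. Blocks are transposed as needed.

**Algorithm 1 (SymStitch).**

1. For each $\ell$, let $\hat U_\ell$ hold the top $K$ left singular vectors of one block whose rows are group $\ell$. Set $\hat C_e=\hat U_\ell^\top A_e\hat U_m$ and $\hat h_\ell=\hat U_\ell^\top\mathbf 1/\sqrt n$.
2. Set $Z_1=I$ and find $Z_2,\dots,Z_L\in\mathbb R^{K\times K}$ as follows.
   - (a) *Two-link patterns.* For $\ell=2,\dots,L$, solve $Z_\ell\hat h_\ell=\hat h_1$ together with $\operatorname{skew}(Z_\ell\hat C_eZ_m^\top)=0$ for the two blocks to earlier groups. These are $K^2$ linear equations in $K^2$ unknowns.
   - (b) *Other patterns.* Over matrices with singular values in $[\mu,1/\mu]$, minimize
   $$\Psi(Z)=\sum_e\frac{\|\operatorname{skew}(Z_\ell\hat C_eZ_m^\top)\|_F^2}{\|\hat C_e\|^2}+\sum_\ell\|Z_\ell\hat h_\ell-\hat h_1\|^2 .$$
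3. Stack the matrices $\sqrt n\,\hat U_\ell Z_\ell^{-1}$ into $\hat W$.
4. Let $\hat V$ consist of the $K$ rows of $\hat W$ selected by SPA. Output $\hat X=\hat W\hat V^{-1}$.

### 3.4 Performance Analysis

#### 3.4.1 Algorithm Complexity

The size of Step 2 does not depend on $N$. Step 2(a) costs $O(LK^6)$ operations. Step 2(b) is nonconvex, and we do not claim a running time polynomial in $L$ and $K$ for it.

#### 3.4.2 Accuracy

**Theorem 1 (Ideal Case).**

*(a) If $H$ satisfies the HQP, the range space is identifiable for generic $B$.*

*(b) If $\operatorname{str}(H)<2$, then for generic $B$ a continuum of solutions passes through the trivial one.*

*(c) In the remaining case, $\operatorname{str}(H)=2$ and the HQP fails. Generic $B$ then has finitely many solutions, and only the trivial one if $K=2$. If $K\ge3$, there is a tuple $B^0$ of positive definite matrices with entries in $(0,1)$ such that, for every $\epsilon>0$, all $B$ in some nonempty open set within $\epsilon$ of $B^0$ have a nontrivial solution within $\epsilon$ of the trivial one.*

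*Thus generic identifiability is equivalent to the HQP when $K\ge3$, and to $\operatorname{str}(H)\ge2$ when $K=2$.*

**Remark 2.** Nonnegativity and anchors do not remove the ambiguity in (b) and (c). Put the anchors in group 1 and give the other groups strictly positive memberships. A solution close to the trivial one then gives a second valid membership matrix with the same anchors.

**Remark 3 (shared matrices).** Suppose each annotator labels a connected set of blocks, possibly including diagonal ones, with one matrix. If $(\ell,m)$ and $(\ell',m)$ share a matrix, equating their expressions in (2) gives $G_\ell=G_{\ell'}$. Merge all such pairs of groups. Each annotator is left with one edge or loop, and Theorem 1 applies to the resulting multigraph after deleting loops.

Under the query principle of [1], everything merges into one vertex, which recovers the identifiability proved there. With a single annotator, this happens exactly when the connected pattern is not bipartite. So the minimum is $L$ blocks with a shared matrix and $2L-2$ without one.

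In degree-corrected models, each row of $X$ carries an unknown positive factor, so the constraint $X\mathbf 1=\mathbf 1$ is lost. Each group can then also be rescaled, since the $B_e$'s absorb the scale.

**Theorem 2 (Degree-Corrected Case).** *Drop the sum-to-one constraint. Count explanations up to $X'_\ell\mapsto\lambda_\ell X'_\ell G$, with nonzero scalars $\lambda_\ell$ and one invertible $G$. For generic $B$, their number is one if $\operatorname{str}(H)>2+2/K$, finite if $\operatorname{str}(H)=2+2/K$, and infinite if $\operatorname{str}(H)<2+2/K$.*

We now return to the sum-to-one model, with binary data.

**Theorem 3 (Binary Observation Case).** *Let $H$ satisfy the HQP. Let $B_e=\rho\bar B_e$, where $\bar B$ is generic with entries in $[0,1]$ and $(\log n)/n\le\rho\le1$. There are $c,C>0$, depending only on $K,H,\bar B,\mu$, such that with probability at least $1-C/n$,*

$$\|\sin\Theta(\operatorname{range}\hat W,\operatorname{range}X)\|\le C/\sqrt{\rho n}.$$

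*Suppose also that each coordinate vector is within $\varepsilon$ of a row of $X$, and that $\zeta:=\varepsilon+\sqrt{\log n}/(\rho\sqrt n)\le c$. Then on the same event, for some permutation matrix $\Pi$, every row of $\hat X-X\Pi$ has norm at most $C\zeta$.*

**Remark 4.** Genericity cannot be dropped. If all $B_e$ have the form $a_eB_*+b_e\mathbf 1\mathbf 1^\top$, the conclusion of Lemma 1 fails, and this extra structure must be used instead. Almost every perturbation of such a tuple is covered, although $C$ may be large when the perturbation is small.

## 4. Examples

We report no experiments. The table applies Theorem 1 for $K\ge3$ and generic $B$. "Finite ambiguity" refers to case (c).

| Pattern | Off-diagonal blocks | Range space |
|---|---|---|
| Diagonal pattern of [1] (a path) | $L-1$ | continuum |
| Any two-link pattern | $2L-2$ | identifiable |
| Two edge-disjoint spanning trees, no repeated block | $2L-2$ | finite ambiguity |
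| Any 4-edge-connected pattern | at least $2L$ | identifiable |
| Every block once, $L\le3$ | $\binom L2$ | continuum |
| Every block once, $L=4$ | $6$ | finite ambiguity |
| Every block once, $L\ge5$ | $\binom L2$ | identifiable |

Here we used that a 4-edge-connected pattern has at least $2p$ crossing edges in every partition, and that the complete graph has strength $L/2$.

## 5. Conclusion

Systematic edge query does not need a shared interaction matrix. For generic matrices, symmetry suffices, at less than twice the minimum number of blocks. The HQP describes exactly when it does so for $K\ge3$.

Two questions remain open. One is uniqueness in the degree-corrected model at strength exactly $2+2/K$. The other is whether every HQP pattern can be stitched in polynomial time.

## Appendix A. The Strength Threshold and Proof of Theorem 2

We treat the two models together.

- In the sum-to-one model, let $\mathcal G=\{T\in GL_K:T\mathbf 1=\mathbf 1\}$ and $\tau=2$.
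- In the degree-corrected model, let $\mathcal G=PGL_K$ and $\tau=2+2/K$.

In both cases $\dim\mathcal G=\tau\binom K2$, and solutions take values in $\mathcal G$. Condition (2) says that $T_eB_e$ is symmetric, where $T_e=G_mG_\ell^{-1}$. Theorem 2 is the degree-corrected case of the following statement.

**Proposition 1.** *For generic $B$, there is only the trivial solution if $\operatorname{str}(H)>\tau$. There are finitely many solutions if $\operatorname{str}(H)=\tau$. There is a real continuum through the trivial solution if $\operatorname{str}(H)<\tau$.*

For the first two claims we work over $\mathbb C$. The difficulty is that special matrices $T_e$ impose fewer than $\binom K2$ conditions on $B_e$. We show that such matrices are correspondingly rare.

Let $c(T)$ be the codimension of $\{B=B^\top:TB=BT^\top\}$ among symmetric matrices. The first lemma is classical linear algebra (cf. [17]).

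**Lemma 2.** *The conjugacy class of $T$ has dimension $2c(T)$.*

*Proof.* View $\mathbb C^K$ as a $\mathbb C[t]$-module through $T^\top$. Write it as $\bigoplus_i\mathbb C[t]/(f_i)$ with $f_{i+1}\mid f_i$, and put $d_i=\deg f_i$. The centralizer of $T$ has dimension $z=\sum_{i,j}\min(d_i,d_j)$.

The equation $TB=BT^\top$ says that $\beta(x,y)=x^\top By$ satisfies $\beta(tx,y)=\beta(x,ty)$. On the pair of summands $(i,j)$, such forms are the linear functionals on $\mathbb C[t]/(f_i,f_j)$, a space of dimension $\min(d_i,d_j)$. For $i=j$ they are all symmetric, since $\beta(x,y)=\beta(xy,1)$.

The symmetric forms therefore have dimension $\sum_{i\le j}\min(d_i,d_j)=(z+K)/2$. Hence $2c(T)=K^2-z$. ∎

In particular, $c(T)=0$ only for the identity of $\mathcal G$.

**Lemma 3.** *The set $\{T\in\mathcal G:c(T)=c\}$ has dimension at most $\tau c$.*

*Proof.* Fix the sizes of the Jordan blocks belonging to each distinct eigenvalue. There are finitely many choices, and each determines $c$.

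In the sum-to-one model, also fix which blocks have eigenvalue $1$. Let $g=\dim\ker(T-I)$, and let $s$ be the number of other distinct eigenvalues, so $s+g\le K$. The matrices of this type in $GL_K$ form a set of dimension at most $2c+s$. The pairs $(T,x)$ with $Tx=x\ne0$ then form a set of dimension at most $2c+s+g$. Since $GL_K$ is transitive on nonzero vectors, the fibre over $x=\mathbf 1$ has dimension at most $2c+s+g-K\le2c$.

In the degree-corrected model, let there be $s$ distinct eigenvalues, with algebraic multiplicities $k_i$. Modulo scalars, the dimension is at most $2c+s-1$. The centralizer has dimension at most $\sum k_i^2$, so

$$2c\ge\sum_ik_i(K-k_i)\ge K(s-1).$$

Thus $2c+s-1\le(2+2/K)c$. ∎

**Proof of Proposition 1.** Write $\sigma=\operatorname{str}(H)$. Fix integers $c_e\ge0$, not all zero, and let $F$ be a minimum spanning tree for these weights. For $j\ge0$, let $p_j$ be the number of components of $([L],\{e:c_e\le j\})$. Then $F$ has exactly $p_j-1$ edges of weight above $j$, while $H$ has at least $\sigma(p_j-1)$. Summing over $j$ gives

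$$\sum_{e\in F}c_e\le\frac1\sigma\sum_{e\in E}c_e .$$

A normalized $G$ is determined by $(T_e)_{e\in F}$. By Lemma 3, the tuples $G$ with $c(T_e)=c_e$ for all $e$ form a constructible set of dimension at most $(\tau/\sigma)\sum_ec_e$. Each is a solution for a linear space of $B$'s of codimension $\sum_ec_e$. So if $\mathcal B$ is the space of all tuples $B$, these pairs $(G,B)$ have dimension at most

$$\dim\mathcal B-(1-\tau/\sigma)\sum_ec_e .$$

Finitely many vectors $(c_e)$ cover all nontrivial solutions. If $\sigma>\tau$, the pairs project into a proper subvariety of $\mathcal B$. If $\sigma=\tau$, the projection has finite generic fibres. Both conclusions pass to generic real $B$, since a nonzero polynomial cannot vanish at all real points.

For the last claim, work over $\mathbb R$ and represent $PGL_K$ near the identity by $SL_K$. Define, for normalized $G$ and symmetric $B_e$,

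$$\Phi(G,B)=(G_\ell B_eG_m^\top)_{e=(\ell,m)}.$$

The kernel of $d\Phi$ at $(I,B)$ is isomorphic to the solution space of

$$(S_\ell-S_m)B_e\ \text{ symmetric for all }e,\qquad S_1=0,\qquad S_\ell\in\operatorname{Lie}(\mathcal G). \tag{3}$$

If $\sigma<\tau$, take a partition with fewer than $\tau(p-1)$ crossing edges, and let $S$ be constant on its classes. This leaves $\tau(p-1)\binom K2$ unknowns and fewer equations. So the kernel is nonzero.

By equivariance, the rank of $d\Phi$ does not depend on $G$. For generic $B$ it is therefore maximal, and hence constant near $(I,B)$. By the constant rank theorem, the fibre through $(I,B)$ has positive dimension. For each point $(G,B')$ of this fibre, $G$ solves (2) and determines $B'$. This gives the continuum. ∎

## Appendix B. Proof of Theorem 1

Part (b) and the finiteness in part (c) follow from Proposition 1.

Call $B$ *rigid* if (3), with $S_\ell\mathbf 1=0$, has only the zero solution. Rigidity is the nonvanishing of some minor, so one rigid tuple shows that generic tuples are rigid.

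**Lemma 4.** *If $\operatorname{str}(H)\ge2$, generic $B$ is rigid.*

*Proof.* Take two edge-disjoint spanning trees. Put the matrix $B_1$ of Lemma 1 on every edge of the first, and $B_2$ on every edge of the second. Summing (3) along tree paths shows that $S_\ell B_1$ and $S_\ell B_2$ are symmetric. So $S_\ell=0$. ∎

### B.1 Part (a)

A *quotient* of $H$ is obtained by merging the classes of a partition and deleting loops. Take $B$ generic enough that Lemma 1 holds for every pair of edges, and Proposition 1 holds for every connected subgraph of every quotient.

Suppose $G$ is a nontrivial solution. Partition $[L]$ by the value of $G_\ell$. On the quotient, $G$ satisfies (2) and takes $p\ge2$ pairwise distinct values. By Lemma 1, no two classes are doubly joined. By the HQP, the quotient has more than $2(p-1)$ edges.

Choose a minimal nonempty set $W$ of classes spanning more than $2(|W|-1)$ edges. In any partition of $W$ into $q\ge2$ parts, at most $2(|W|-q)$ edges lie within parts, so more than $2(q-1)$ cross. This subgraph has strength greater than $2$. By Proposition 1, $G$ is constant on $W$, a contradiction.

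### B.2 Part (c) for $K=2$

Here $G_\ell=I+a_\ell w^\top$ with $w=(1,-1)^\top$, and $w^\top G_\ell=(\det G_\ell)w^\top$. Hence $T_e-I=(G_m-G_\ell)/\det G_\ell$. If $G$ is a solution, then $S_\ell=G_\ell-I$ satisfies (3), and it vanishes by Lemma 4.

### B.3 Part (c) for $K\ge3$

We construct a rigid tuple that has a nontrivial solution, and then use the inverse function theorem to obtain an open set.

**Step 1: reduction to a subgraph.** Since the HQP fails, some quotient $H'$ on $p\ge2$ vertices is simple and has at most $2p-2$ edges. Its strength is at least $2$, so it is the disjoint union of two spanning trees.

Choose a minimal vertex set $W$, with $|W|\ge2$, that spans $2|W|-2$ edges. Let $J$ be the induced subgraph. Both trees restrict to spanning trees of $J$. Every proper subset of $k\ge2$ vertices of $J$ spans at most $2k-3$ edges.

Laman's theorem [16] states that a graph with $2|W|-3$ edges, in which every $k\ge2$ vertices span at most $2k-3$ edges, is infinitesimally rigid at generic points of the plane. It applies to $J-e$ for every edge $e$. In Steps 2–6 we work on $J$, normalizing at a root vertex.

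**Step 2: coordinates.** Condition (2) says that $G_m^\top B_e^{-1}G_\ell$ is symmetric. Let $R$ be invertible with first column $\mathbf 1$, and let $\gamma>0$. Write

$$R^{-1}G_\ell R=\begin{bmatrix}1&z_\ell^\top\\0&Y_\ell\end{bmatrix},\qquad B_e=\gamma RD_e^{-1}R^\top,\qquad D_e=\begin{bmatrix}1&w_e^\top\\w_e&w_ew_e^\top+Q_e\end{bmatrix},$$

with $Q_e$ positive definite, so that $B_e$ is too. For a function $\xi$ on vertices, put $\Delta\xi=\xi_\ell-\xi_m$ on the edge $(\ell,m)$. Multiplying out, (2) becomes

$$\Delta z+\Delta Y^\top w_e=0,\qquad Y_m^\top Q_eY_\ell\ \text{ symmetric}, \tag{4}$$

and (3) becomes

$$\Delta\dot z+\Delta\dot Y^\top w_e=0,\qquad Q_e\Delta\dot Y\ \text{ symmetric}. \tag{5}$$

Take $K=3$ first, and write

$$z=\begin{bmatrix}a\\b\end{bmatrix},\quad Y=\begin{bmatrix}y&f\\g&x\end{bmatrix},\quad w=\begin{bmatrix}u\\v\end{bmatrix},\quad Q=\begin{bmatrix}1&r\\r&\kappa\end{bmatrix}.$$

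For edge weights $u$, let $\mathcal L_u(\xi,\xi')=\Delta\xi+u\,\Delta\xi'$, acting on pairs of functions that vanish at the root. This operator is square. It is invertible when $u=0$ on one tree and $u=1$ on the other, and hence for generic $u$. System (5) reads

$$\mathcal L_u(\dot a,\dot y)=-v\,\Delta\dot g,\qquad \mathcal L_v(\dot b,\dot x)=-u\,\Delta\dot f,\qquad \mathcal L_{-\kappa}(\dot f,\dot g)=r\,(\Delta\dot y-\Delta\dot x). \tag{6}$$

**Step 3: choice of $u,\kappa,v$.** Place the vertices at generic planar points $(\alpha_\ell,\eta_\ell)$, with the root at the origin. Set $u=-\Delta\alpha/\Delta\eta$. Then $\mathcal L_u(\xi,\xi')=0$ says that the velocities $(-\xi'_\ell,\xi_\ell)$ form an infinitesimal motion of this planar framework fixing the root.

By Step 1, $\ker\mathcal L_u$ is spanned by $(\alpha,\eta)$, and this remains true after deleting any one row. Hence the left kernel of $\mathcal L_u$ is spanned by a vector $\omega$ with no zero entry.

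Choose $\kappa>0$ with $\mathcal L_{-\kappa}$ invertible. Since $J$ is simple, it has a cycle of length at least three. Let $\varphi$ be the indicator of a non-root vertex on this cycle, and put

$$\theta_e=\eta_m\varphi_\ell-\eta_\ell\varphi_m,\qquad (f^*,g^*)=\mathcal L_{-\kappa}^{-1}\theta .$$

The sum of $\theta$ around the oriented cycle is the difference of $\eta$ at the two cycle neighbours of that vertex, which is nonzero. So $\theta\ne\Delta f^*$, and $\Delta g^*\not\equiv0$. We may thus choose $v$ with $\mathcal L_v$ invertible and

$$\sum_e\omega_ev_e(\Delta g^*)_e\ne0. \tag{7}$$

Let $B^0$ be the tuple with $r=0$. As all columns of $R$ but the first shrink to zero, $B^0_e$ tends to $\gamma(D_e^{-1})_{11}\mathbf 1\mathbf 1^\top$. We can therefore fix $R$ and $\gamma$ so that $B^0$ has entries in $(0,1)$.

**Step 4: a nontrivial solution.** Fix a small $t\ne0$. For small $s$, put

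$$a=t\alpha,\quad y=1+t\eta,\quad g=0,\quad f=s\varphi,\quad (b,x-1)=-s\,\mathcal L_v^{-1}(u\,\Delta\varphi),$$

$$r_e=\frac{y_mf_\ell-y_\ell f_m}{y_\ell x_m-y_mx_\ell}=s\,\frac{\Delta\varphi+t\theta_e}{t\,\Delta\eta}+O(s^2).$$

The linear equations in (4) hold by construction. The symmetry condition is $y_m(f_\ell+r_ex_\ell)=y_\ell(f_m+r_ex_m)$, which is the definition of $r_e$. We obtain a tuple $B^s$ with a nontrivial solution $G^s$. Taking first $t$ and then $s$ small brings $(G^s,B^s)$ arbitrarily close to $(I,B^0)$.

**Step 5: $B^s$ is rigid for small $s\ne0$.** Otherwise, take unit-norm solutions of (6) along a sequence $s\to0$, and pass to a convergent subsequence. The limit solves (6) with $r=0$. Reading the equations from right to left, the limit has $\dot f=\dot g=0$, then $\dot b=\dot x=0$, and then $(\dot a,\dot y)=\lambda(\alpha,\eta)$ with $\lambda\ne0$.

Divide the third equation by $s$. Its right side tends to $\lambda(\Delta\varphi/t+\theta)$, so $\dot g/s\to\lambda g^*$. But pairing the first equation with $\omega$ gives $\sum_e\omega_ev_e(\Delta\dot g)_e=0$ along the whole sequence. This contradicts (7).

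For $K>3$, extend $Y$ by an identity block and $z$ by zeros. Extend $Q_e$ by generic positive diagonal entries and $w_e$ by generic entries, before fixing $R$ and $\gamma$. Then (4) still holds.

In (5), the symmetry equations for index pairs $i<j$ with $j\ge3$ involve only the off-diagonal entries of $\dot Y$ outside its leading $2\times2$ block. At $r=0$ they split into the invertible systems $\mathcal L_{-Q_{jj}/Q_{ii}}(\dot Y_{ij},\dot Y_{ji})=0$. So these entries vanish for small $r$. For $j\ge3$, the $j$th linear equation then reads $\mathcal L_{w^{(j)}}(\dot z_j,\dot Y_{jj})=0$, where $w^{(j)}$ collects the $j$th entries of the $w_e$'s. Hence $\dot z_j=\dot Y_{jj}=0$. What remains is (6), so $B^s$ is again rigid.

**Step 6: an open set.** On $J$, the domain and target of $\Phi$ both have dimension $(2|W|-2)K^2$. By Step 5, $\Phi$ is a local diffeomorphism at $(I,B^s)$. By Step 4, $\Phi(I,B^s)=\Phi(G^s,B')$ for a symmetric tuple $B'$ close to $B^0$.

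Hence for every $B''$ in a neighbourhood of $B'$, we have $\Phi(G^s,B'')=\Phi(\tilde G,\tilde B)$ with $(\tilde G,\tilde B)$ near $(I,B^s)$. The matrices $(G^s_\ell)^{-1}\tilde G_\ell$ solve (2) for $B''$. If the neighbourhood is small enough, this solution is nontrivial and close to the trivial one.

**Step 7: extension to $H$.** If $J\ne H'$, contracting $J$ in $H'$ leaves a union of two spanning trees. By Lemma 4, we can define $B^0$ on its edges to be rigid, positive definite and with entries in $(0,1)$.

Given $G$ on $J$, the equations (2) on these edges form a square system in the remaining $G_\ell$'s. Its Jacobian at the trivial solution is invertible. By the implicit function theorem, every solution on $J$ close to the trivial one extends to such a solution on $H'$, for all tuples near $B^0$.

Finally, let $G$ be constant on each class of $H$. Edges within a class impose no condition, so $B^0$ can take any admissible values there. Renormalizing to $G_1=I$ completes the proof. ∎

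## Appendix C. Proof of Theorem 3

Put $\delta=(\rho n)^{-1/2}$. Implied constants depend only on $K,H,\bar B,\mu$, and we may assume that $n$ is large. By Theorem 1(a) and Lemmas 1 and 4, we may assume that $\bar B$ has only the trivial solution, is rigid, and satisfies Lemma 1 for each pair of edges.

**(A) Local subspaces.** Theorem 5.2 of [19] applies to a graph on $n'$ nodes with independent edges of probability at most $d/n'$, where $d\ge c_0\log n'$. It bounds the spectral norm of the centered adjacency matrix by $O(\sqrt d)$, with probability at least $1-1/n'$. Viewing each block as a bipartite graph, all $E_e=A_e-P_e$ satisfy $\|E_e\|=O(\sqrt{\rho n})$ with probability $1-O(1/n)$.

Also $\sigma_K(P_e)\ge\mu^2\sigma_K(\bar B_e)\rho n$. Wedin's theorem [20] bounds the sine of the angle between the estimated and true singular subspaces by $O(\|E_e\|/\sigma_K(P_e))$. So $\|\hat U_\ell-U_\ell\|=O(\delta)$ for some orthonormal basis $U_\ell$ of $\operatorname{range}(X_\ell)$.

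Write $X_\ell=\sqrt n\,U_\ell F_\ell$. The singular values of $F_\ell$ lie in $[\mu,1]$, and

$$\hat C_e/(\rho n)=F_\ell\bar B_eF_m^\top+O(\delta),\qquad \hat h_\ell=F_\ell\mathbf 1+O(\delta). \tag{8}$$

**(B) Alignment.** Put $\Gamma_\ell=F_1^{-1}Z_\ell F_\ell$, so $\Gamma_1=I$. We claim that $\Gamma_\ell=I+O(\delta)$.

For Step 2(a), use induction on $\ell$. By (8), the equations are $\operatorname{skew}(\Gamma_\ell(\bar B_e+O(\delta)))=0$ for two blocks, and $\Gamma_\ell(\mathbf 1+O(\delta))=\mathbf 1+O(\delta)$. This is an $O(\delta)$ perturbation of a square linear system whose unique solution is $I$, by Lemma 1.

For Step 2(b), the choice $Z_\ell=F_1F_\ell^{-1}$ is feasible and has $\Psi=O(\delta^2)$. By (8), a minimizer therefore satisfies $\|\Xi(\Gamma)\|=O(\delta)$, where

$$\Xi(\Gamma)=\big((\operatorname{skew}(\Gamma_\ell\bar B_e\Gamma_m^\top))_e,\ (\Gamma_\ell\mathbf 1-\mathbf 1)_\ell\big).$$

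It also lies in the compact set where $\Gamma_1=I$ and all singular values are in $[\mu^2,\mu^{-2}]$. On this set $\Xi$ vanishes only at $I$, because a zero gives the solution $G_\ell=\Gamma_\ell^{-1}$. Its derivative at $I$ is injective, by rigidity. Taylor expansion near $I$ and compactness elsewhere give $\|\Gamma-I\|=O(\|\Xi(\Gamma)\|)$, which proves the claim.

Set $V=F_1^{-1}$. Then $Z_\ell^{-1}=F_\ell V+O(\delta)$, so $\|\hat W-XV\|=O(\delta\sqrt n)$. Since $\sigma_K(XV)\ge\sigma_K(X_1V)=\sqrt n$, the range space bound follows.

**(C) Membership estimation.** Let $e=(\ell,m)$ be the block used for group $\ell$ in Step 1. Let $\hat\Sigma$ and $\hat O$ hold its top $K$ singular values and right singular vectors. Then

$$\hat U_\ell=P_e\hat O\hat\Sigma^{-1}+E_e\hat O\hat\Sigma^{-1}.$$

The second term has norm $O(\delta)$. The first has its columns in $\operatorname{range}(U_\ell)$, so it equals $U_\ell(I+O(\delta))$. The rows of $U_\ell$ have norm at most $1/(\mu\sqrt n)$.

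Fix a deterministic orthonormal basis $U^\circ$ of $\operatorname{range}(X_m)$. By Hoeffding's inequality, all entries of $E_eU^\circ$ are at most $\sqrt{\log n}$ in absolute value, with probability $1-O(1/n)$. The matrix $\hat O$ is within $O(\delta)$ of $U^\circ$ times an orthogonal matrix, and $\|E_e\|\delta=O(1)$. So the rows of $E_e\hat O\hat\Sigma^{-1}$ have norm $O(\sqrt{\log n}/(\rho n))$.

Combining these bounds with (B), and using $\delta\le1/(\rho\sqrt n)$, every row of $\hat W-XV$ has norm $O(\sqrt{\log n}/(\rho\sqrt n))$.

Replace the $K$ near-anchor rows of $X$ by exact coordinate vectors. Then $\hat W$ is a separable matrix with vertex matrix $V$, plus noise of norm $O(\zeta)$ in each row. Theorem 3 of [18] states that if the row noise is at most $\nu\le c_K\sigma_K(V)/\operatorname{cond}(V)^2$, then SPA returns the rows of $V$, in some order, each within $(1+80\operatorname{cond}(V)^2)\nu$.

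The singular values of $V$ lie in $[1,1/\mu]$. So for $\zeta\le c$ we have $\hat V=\Pi^\top V+O(\zeta)$ for some permutation matrix $\Pi$. Every row of $\hat W\hat V^{-1}-X\Pi$ therefore has norm $O(\zeta)$. ∎
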